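\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic,enumitem,times}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\bA}{\bm{A}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bD}{\bm{D}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bM}{\bm{M}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bQ}{\bm{Q}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bXi}{\bm{\Xi}}
\newcommand{\Del}{\bm{\Delta}}
\newcommand{\tDel}{\widetilde{\bm{\Delta}}}
\newcommand{\hDel}{\widehat{\bm{\Delta}}}
\newcommand{\Gam}{\bm{\Gamma}}
\newcommand{\hGam}{\widehat{\bm{\Gamma}}}
\newcommand{\hI}{\widehat{I}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\Large\textbf{A Short Proof of the Error Bound for\\ Generalized Liquid Association Analysis}}
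\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generalized liquid association analysis describes how the association between two random vectors changes with a third. Li, Zeng and Zhang estimate the underlying sparse, low-rank tensor by thresholded orthogonal iteration, and their main theorem bounds the tensor and subspace errors by a multiple of $\sqrt{s\log p/n}$. We give a short, self-contained proof of that theorem and of the accompanying consistency theorem. A three-term matrix identity shows that the signal missed by an estimated subspace never exceeds a fixed level, and all the conclusions follow from this one fact. The only matrix approximation result used is the Eckart--Young theorem. The proof also gives more than the original statements. The bounds have explicit constants and hold simultaneously for all iterations, and at fixed rank neither tensor estimation nor variable selection needs a singular value condition.
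\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

\subsection{Motivation and problem formulation}

When several types of measurements are taken on the same subjects, the association between two of them may depend on a third. \citet{Li2002} introduced liquid association to measure this effect for scalar variables. \citet{LZZ} extended it to random vectors $\bX,\bY,\bZ$, and used it to study how the joint deposition of two proteins in the brain varies with age. Their method estimates the moment tensor $\Del=\E(\bX\circ\bY\circ\bZ)$ by alternating hard thresholding with the singular value decomposition (SVD).

Their main theorem, Theorem 2 in the arXiv version whose numbering we follow, concerns a tensor with $p$ entries that is supported on a block of $s$ entries. It states that, with $n$ observations, the algorithm recovers the tensor and its three singular subspaces with error of order $\sqrt{s\log p/n}$. Their Theorem 3 adds consistency, including that of variable selection. The difficulty lies in the iteration. Each update projects on subspaces estimated from the same data, and thresholding removes the usual guarantee that the fit improves. Our goal is to show, as directly as possible, that the errors do not accumulate.

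\subsection{Related work}

Higher-order orthogonal iteration is due to \citet{HOOI}, and \citet{ZhangXia} analyzed it under Gaussian noise. Thresholded iterations were studied by \citet{Ma2013} and \citet{YMB} for matrices, and by \citet{ZhangHan} for tensors. The last of these is the closest to our problem. Its proof, outlined in its Remark 3, first establishes a warm start, then shows geometric decay of both the principal angles and the projection residuals, and finishes with a coupling argument. \citet{LRYZ} gave a deterministic analysis of the iteration without thresholding, which also controls the principal angles along the iterations. \citet{Kumar} treated a one-step estimator for approximately low-rank tensors. These tensor results aim at sharper rates in other settings, and all of them assume that a singular value, or a gap between singular values, dominates the noise.

Several of our ingredients come from this literature. Inequality \eqref{eq:proj} below is the elementary case of a projection error bound found in \citet{ZhangXia} and \citet[Theorem 2]{LHZ}. We pass from residuals to subspaces as in \citet[Theorem 5]{LHZ}, and from residuals to the tensor as in \citet[Theorem 1]{LRYZ}. Showing inductively that noise coordinates are never selected is standard for thresholded iterations \citep{Ma2013,YMB}. Cutting a spectrum near the noise level is familiar in matrix estimation \citep[e.g.,][]{Chatterjee}, and Lemma \ref{lem:max} is a textbook symmetrization argument \citep[Chapter 2]{Wainwright}. We prove each of these in the form needed.

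We know of no proof of the theorem other than the original one. That proof is in a supplement to \citet{LZZ} that was not available to us. Our comparison of results is therefore with their stated theorems, and our comparison of techniques is with the analyses above.

\subsection{Proposal and contributions}

We follow a single error measure, the residual $\|(\bI-\bP)\bA\|_F$, where $\bA$ is a matricization of $\Del$ and $\bP$ is the estimated projection in that mode. Let $\bQ$ be the projection supplied by the other two modes, and let $\bA^{+}$ be the pseudoinverse of $\bA$. In its simplest form, the proof is the identity
\[
(\bI-\bP)\bA=(\bI-\bP)\bA\bQ+\{(\bI-\bP)\bA\}\,\bA^{+}\,\{\bA(\bI-\bQ)\}.
\]
The first term on the right is at the noise level, by the optimality of the SVD. The second contains the left side as a factor, and is absorbed into it when the other two residuals are small. The same residual bound thus passes from each update to the next. Small singular values, if there are any, are left out of the pseudoinverse and contribute a third term.

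This removes most of the usual analysis. We need no $\sin\Theta$ theorem, no perturbation bound for singular values, no recursion for principal angles, and no coupling. One lemma handles the SVD in both the initialization and the updates. Variable selection needs no argument of its own, because a missed variable is a zero row of a matrix already known to be close to $\bA$. The smallest singular value enters only at the end, to turn a residual into a distance between subspaces.

Sections \ref{sec:model} and \ref{sec:est} recall the parameter and the estimator. Section \ref{sec:theory} states the results, Section \ref{sec:disc} comments on their scope, and the Appendix contains the complete proofs.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Generalized Liquid Association Analysis}
\label{sec:model}

Let $\bX\in\R^{p_1}$, $\bY\in\R^{p_2}$ and $\bZ\in\R^{p_3}$ have mean zero, and suppose $\Del=\E(\bX\circ\bY\circ\bZ)\neq0$, where $\circ$ is the outer product. Write $\Del_k$ for its mode-$k$ matricization, and use the same convention for other tensors. Let $r_k$ be the rank of $\Del_k$, and let $\Gam_k\in\R^{p_k\times r_k}$ be an orthonormal basis of its column space. Let $I_k$ index the nonzero rows of $\Del_k$, and put $s_k=|I_k|$, so that $r_k\le s_k$. Set
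\[
p=p_1p_2p_3\ge2,\qquad s=s_1s_2s_3,\qquad s_{-k}=s/s_k,\qquad R=r_1+r_2+r_3.
\]
The tensor $\Del$ vanishes outside the block $I_1\times I_2\times I_3$.

\citet{LZZ} interpret these subspaces through the model $\E(\bX\bY^T\mid\bZ)=\bG_1\bm f(\bG_3^T\bZ)\bG_2^T$. For $k=1,2$, conditioning on $\bZ$ gives $\mathrm{span}(\Gam_k)\subseteq\mathrm{span}(\bG_k)$, with equality when $\bG_k$ has $r_k$ columns. In the third mode, their algorithm and error bound concern the column space of $\Del_3$, which their Theorem 1(b) relates to $\mathrm{span}(\bG_3)$ through the covariance of $\bZ$. Our proofs do not use the model.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Sparse Tensor Estimation}
\label{sec:est}

Given $n$ independent copies of $(\bX,\bY,\bZ)$, let $\tDel$ be the sample mean of $\bX\circ\bY\circ\bZ$. Appendix \ref{app:center} covers data that have been centered at their sample means.

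We write $\times_k$ for the mode-$k$ product, $\|\cdot\|_{\max}$ for the largest absolute entry, $\bP_{\bG}$ for the orthogonal projection on $\mathrm{span}(\bG)$, and $\bD_J$ for the diagonal projection on the coordinates in $J$. The subscript $-k$ denotes a Kronecker product over the other two modes, ordered to match the matricization. For example, $\hGam_{-1}=\hGam_2\otimes\hGam_3$ and $\bD_{\hI_{-1}}=\bD_{\hI_2}\otimes\bD_{\hI_3}$. Finally, $\mathrm{SVD}_r$ returns $r$ leading left singular vectors. Algorithm \ref{algo} is the procedure of \citet{LZZ}.

\begin{algorithm}[ht]
\caption{Thresholded orthogonal iteration of \citet{LZZ}.}
\label{algo}
\begin{algorithmic}
\STATE \textbf{Input}: $\tDel$, the ranks $r_k$, and thresholds $\eta_k,\widetilde\eta_k$, for $k=1,2,3$.
\STATE \textbf{Step 1}: Compute the three sets, and then the three bases,
\[
\hI_k^{(0)}=\{j:\|(\tDel_k)_{[j,:]}\|_{\max}>\eta_k\},\qquad
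\hGam_k^{(0)}=\mathrm{SVD}_{r_k}\big(\bD_{\hI_k^{(0)}}\tDel_k\bD_{\hI_{-k}^{(0)}}\big).
\]
\STATE \textbf{Step 2}: For $t=1,2,\ldots$ and $k=1,2,3$, form $\hGam_{-k}$ from the current bases, and set
\[
\hI_k^{(t)}=\{j:\|(\tDel_k)_{[j,:]}\hGam_{-k}\|_2^2>\widetilde\eta_k\},\qquad
\hGam_k^{(t)}=\mathrm{SVD}_{r_k}\big(\bD_{\hI_k^{(t)}}\tDel_k\hGam_{-k}\big).
\]
\STATE \textbf{Output} on stopping at $t$: the bases, and $\hDel^{(t)}=\tDel\times_1\bP_{\hGam_1^{(t)}}\times_2\bP_{\hGam_2^{(t)}}\times_3\bP_{\hGam_3^{(t)}}$.
\end{algorithmic}
\end{algorithm}

The current bases may be the most recent ones or those of the previous sweep, and the stopping rule is arbitrary. If a thresholded matrix has rank below $r_k$, some of the requested singular vectors are undetermined. We resolve this by computing the SVD on the selected rows, together with enough zero rows to have at least $r_k$. Thus $\hGam_k^{(t)}$ has at most $\max(|\hI_k^{(t)}|,r_k)$ nonzero rows. This property is automatic when the rank is at least $r_k$.

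%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Theoretical Properties}
\label{sec:theory}

Let $\lambda$ be the smallest nonzero singular value among $\Del_1,\Del_2,\Del_3$, and let $\delta_{\min}$ be the smallest Euclidean norm of a nonzero row of these matrices. \citet{LZZ} keep the ranks fixed and work under the following conditions.

\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} There are constants $C,\sigma>0$ such that $|X_iY_j|\le C$ and $\E e^{uZ_l}\le e^{\sigma^2u^2/2}$, for all coordinates $i,j,l$ and all $u\in\R$.
\item\label{A2} There are constants $c_1,c_2>0$ such that $\lambda>\max\{c_1\sqrt{s\log p/n},\,c_2\}$.
\item\label{A3} $\sqrt{s\log p/n}=o(\delta_{\min})$.
\end{enumerate}

We use their thresholds $\eta_k=\eta$ and $\widetilde\eta_k=s_{-k}\eta^2$, and measure errors in units of $\eps$, where
\[
\eta=\sqrt{\alpha\log p/n},\qquad \eps=\sqrt{s}\,\eta=\sqrt{\alpha s\log p/n}.
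\]
We require only that the constant $\alpha$ exceed $8C^2\sigma^2$. Their choice $\alpha>512(C+\sigma)^4$ does so, since $(C+\sigma)^4\ge16C^2\sigma^2$.

\begin{thm}[Non-asymptotic error bound]\label{thm:main}
Assume \ref{A1}, and let $\gamma=\alpha/(8C^2\sigma^2)-1>0$. There is a nonrandom $K\in[1,9^R]$, equal to $1$ if $\lambda\ge32\eps$, such that with probability at least $1-2p^{-\gamma}$ the following hold for all $t\ge0$ and $k=1,2,3$:
\begin{enumerate}[label=(\alph*)]
\item $\|\hDel^{(t)}-\Del\|_F\le25K\eps$;
\item $\|\bP_{\hGam_k^{(t)}}-\bP_{\Gam_k}\|_F\le12K\eps/\lambda$;
\item $\hI_k^{(t)}\subseteq I_k$, with equality if $\delta_{\min}>18K\eps$.
\end{enumerate}
\end{thm}

Under \ref{A2} we have $1/\lambda<1/c_2$, so the bounds in (a) and (b) are at most constant multiples of $\sqrt{s\log p/n}$. This proves Theorem 2 of \citet{LZZ}, whose failure probability is a constant multiple of
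\[
\max\Big[p^{-\gamma},\ p^{-\{\sqrt{n(\gamma+1)/(2\log p)}-1\}}\Big]
\]
for some $\gamma>0$. The second term is not needed, and the constants in \ref{A2} can be arbitrarily small. If \ref{A2} is read as asking for a large constant, say $c_1\ge32\sqrt\alpha$, then $K=1$ and the bounds are free of the ranks. In that case the proof also shows that the convention for rank-deficient matrices is never invoked on the event of the theorem.

Their Theorem 3, in their regime $s\log p=o(n)$, follows with no limit on the number of iterations.

\begin{thm}[Asymptotic consistency]\label{thm:asym}
Assume \ref{A1}--\ref{A3}, with $\alpha$ and the ranks fixed, $p\to\infty$ and $s\log p=o(n)$. Then, on events whose probabilities tend to one,
\begin{enumerate}[label=(\alph*)]
\item $\sup_{t\ge0}\|\hDel^{(t)}-\Del\|_F\to0$;
\item $\sup_{t\ge0}\|\bP_{\hGam_k^{(t)}}-\bP_{\Gam_k}\|_F\to0$ for $k=1,2,3$;
\item $\hI_k^{(t)}=I_k$ for $k=1,2,3$ and every $t\ge0$.
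\end{enumerate}
\end{thm}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussion}
\label{sec:disc}

The data enter the proof only through the inequality $\|\tDel-\Del\|_{\max}\le\eta$. Conclusions (a)--(c) of Theorem \ref{thm:main} therefore hold for any input tensor with this entrywise accuracy, such as a robust estimator or an average of dependent observations.

The argument has three limitations. First, like the original theorem, it uses thresholds that involve the unknown $s_{-k}$, and does not cover tuning by cross-validation. Second, it shows that the iterations preserve the rate of the initialization, and does not give the improvement that \citet{ZhangHan} obtain with smaller thresholds under independent Gaussian noise. Third, when $\lambda<32\eps$, our bound on $K$ is exponential in the ranks. This is immaterial at fixed rank, and we do not know the best dependence.

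%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix
\section{Appendix: Proofs}

We use the theorem of \citet{EY} in the following form: if $\bP$ projects on $r$ leading left singular vectors of $\bB$, then $\|(\bI-\bP)\bB\|_F\le\|\bB-\bM\|_F$ for every $\bM$ of rank at most $r$. We also note that orthogonal projections $\Pi_1,\ldots,\Pi_l$ of a Euclidean space satisfy
\begin{equation}\label{eq:tele}
\|x-\Pi_1\cdots\Pi_lx\|\le\sum_{i=1}^l\|x-\Pi_ix\|,
\end{equation}
by repeated use of $x-\Pi y=(x-\Pi x)+\Pi(x-y)$.

\subsection{Two lemmas}

\begin{lem}\label{lem:max}
Under \ref{A1}, $\|\tDel-\Del\|_{\max}\le\eta$ with probability at least $1-2p^{-\gamma}$.
\end{lem}

\begin{proof}
Let $W=X_iY_jZ_l$, and let $W'$ be an independent copy. Jensen's inequality with the symmetry of $W-W'$, the convexity of $\cosh$, and $|W|\le C|Z_l|$ give in turn
\[
\E e^{u(W-\E W)}\le\E\cosh\{u(W-W')\}\le\E\cosh(2uW)\le\E\cosh(2uCZ_l)\le e^{2C^2\sigma^2u^2}.
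\]
By Chernoff's bound, the sample mean $\overline W$ satisfies
\begin{equation}\label{eq:tail}
\Pr(|\overline W-\E W|>x)\le2\exp\{-nx^2/(8C^2\sigma^2)\},\qquad x>0.
\end{equation}
Take $x=\eta$ and sum over the $p$ entries.
\end{proof}

For a matrix with SVD $\bA=\sum_id_i\bm u_i\bm v_i^T$ and for $\tau>0$, write $\bA_{<\tau}=\sum_{d_i<\tau}d_i\bm u_i\bm v_i^T$.

\begin{lem}\label{lem:step}
Let $\bA$ have rank at most $r$, and let $\bQ$ be an orthogonal projection with $\|\bA(\bI-\bQ)\|_F\le\tau/2$. If $\bB$ has the size of $\bA$ and $\bP$ projects on $r$ leading left singular vectors of $\bB$, then
\[
\|(\bI-\bP)\bA\|_F\le4\|\bB-\bA\bQ\|_F+2\|\bA_{<\tau}\|_F.
\]
\end{lem}

\begin{proof}
As $\bA\bQ$ has rank at most $r$, the Eckart--Young theorem gives
\begin{equation}\label{eq:proj}
\|(\bI-\bP)\bA\bQ\|_F\le\|(\bI-\bP)\bB\|_F+\|\bB-\bA\bQ\|_F\le2\|\bB-\bA\bQ\|_F.
\end{equation}
Let $\bH=\sum_{d_i\ge\tau}d_i^{-1}\bm v_i\bm u_i^T$. Then $\bA=\bA_{<\tau}+\bA\bH\bA$, and so
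\[
\bA=\bA\bQ+\bA_{<\tau}(\bI-\bQ)+\bA\,\{\bH\bA(\bI-\bQ)\}.
\]
The matrix in braces has norm at most $1/2$, because $\bH$ has operator norm at most $1/\tau$. Multiplying on the left by $\bI-\bP$ and using \eqref{eq:proj}, we get
\[
\|(\bI-\bP)\bA\|_F\le2\|\bB-\bA\bQ\|_F+\|\bA_{<\tau}\|_F+\tfrac12\|(\bI-\bP)\bA\|_F.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Put $\bXi=\tDel-\Del$, and work on the event $\|\bXi\|_{\max}\le\eta$ of Lemma \ref{lem:max}.

\medskip\noindent\emph{The constant.}
We choose $b=8K\eps$ so that
\begin{equation}\label{eq:b}
8\eps+2\|(\Del_k)_{<4b}\|_F\le b,\qquad k=1,2,3.
\end{equation}
If $\lambda\ge32\eps$, then $K=1$ works, as the second term vanishes. In general, list the nonzero singular values of $\Del_1,\Del_2,\Del_3$ together as $\mu_1\le\cdots\le\mu_R$, and put $\mu_{R+1}=\infty$. Take $K=9^m$ for the least integer $m\ge0$ with $\mu_{m+1}\ge32\cdot9^m\eps$. Only $\mu_1,\ldots,\mu_m$ lie below $4b$, and their sum is at most $32\eps\sum_{i=1}^m9^{i-1}=4(K-1)\eps$. This gives \eqref{eq:b}.

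\medskip\noindent\emph{The induction.}
We claim that every basis $\hGam_k$ computed by the algorithm satisfies
\begin{equation}\label{eq:inv}
\hGam_k\text{ has at most $s_k$ nonzero rows},\qquad\|(\bI-\bP_{\hGam_k})\Del_k\|_F\le b.
\end{equation}
Consider one such basis, with selected set $\hI_k$, and assume \eqref{eq:inv} for all earlier ones. The basis consists of leading left singular vectors of $\bB$, where we put
\begin{align*}
\bQ&=\bI,&\bB&=\bD_{\hI_k}\tDel_k\bD_{\hI_{-k}}&&\text{in Step 1},\\
\bQ&=\hGam_{-k}\hGam_{-k}^T,&\bB&=\bD_{\hI_k}\tDel_k\bQ&&\text{in Step 2}.
\end{align*}
Here we used that right multiplication by $\hGam_{-k}^T$ changes neither left singular vectors nor row norms. It suffices to check that
\begin{equation}\label{eq:check}
\hI_k\subseteq I_k,\qquad\|\bB-\Del_k\bQ\|_F\le2\eps,\qquad\|\Del_k(\bI-\bQ)\|_F\le2b.
\end{equation}
Indeed, the inclusion gives the first half of \eqref{eq:inv}, since $r_k\le s_k$. Lemma \ref{lem:step} with $\tau=4b$, followed by \eqref{eq:b}, gives the second half.

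In Step 1, a row of $\tDel_k$ outside $I_k$ is a row of $\bXi_k$, and is not selected. This holds in each mode, so $\bB-\Del_k$ is supported on the $s$ entries of the active block. A retained entry has error at most $\eta$. A deleted entry lies in an unselected row of some mode, so its absolute value is at most $\eta$ in $\tDel$, and at most $2\eta$ in $\Del$. Hence $\|\bB-\Del_k\|_F\le2\sqrt s\,\eta=2\eps$. The last part of \eqref{eq:check} is trivial here.

In Step 2, $\hGam_{-k}$ has at most $s_{-k}$ nonzero rows, so each row of $\bXi_k\bQ$ has norm at most $\theta=\sqrt{s_{-k}}\,\eta$. A row of $\tDel_k\bQ$ is selected exactly when its norm exceeds $\theta$, and thus $\hI_k\subseteq I_k$. A selected row of $\bB-\Del_k\bQ$ has norm at most $\theta$, an unselected row in $I_k$ has norm at most $2\theta$, and the other rows vanish. Hence $\|\bB-\Del_k\bQ\|_F\le2\sqrt{s_k}\,\theta=2\eps$. Finally, $\Del_k\bQ$ is the matricization of $\Del$ after projection in the other two modes, so \eqref{eq:tele} and \eqref{eq:inv} give $\|\Del_k(\bI-\bQ)\|_F\le2b$. This completes the induction.

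\medskip\noindent\emph{The conclusions.}
Fix $t$ and write $\bP_k=\bP_{\hGam_k^{(t)}}$.

(a) The three projections involve at most $s$ entries of $\bXi$. By \eqref{eq:tele} and \eqref{eq:inv},
\[
\|\hDel^{(t)}-\Del\|_F\le\|\bXi\times_1\bP_1\times_2\bP_2\times_3\bP_3\|_F+3b\le\eps+3b\le25K\eps.
\]

(b) The projections $\bP_k$ and $\bP_{\Gam_k}=\Del_k\Del_k^{+}$ both have rank $r_k$, so
\[
\|\bP_k-\bP_{\Gam_k}\|_F^2=2r_k-2\,\mathrm{tr}(\bP_k\bP_{\Gam_k})=2\|(\bI-\bP_k)\Del_k\Del_k^{+}\|_F^2\le2b^2/\lambda^2\le(12K\eps/\lambda)^2.
\]

(c) By \eqref{eq:check}, $\hI_k^{(t)}\subseteq I_k$ and $\|\bB-\Del_k\|_F\le2\eps+2b\le18K\eps$. If some $j\in I_k$ is not selected, then row $j$ of $\bB$ is zero, which forces $\delta_{\min}\le18K\eps$. \qed

\medskip
When $\lambda\ge32\eps$, the bound in (c) reads $\|\bB-\Del_k\|_F\le18\eps<\lambda$, so $\bB$ has rank at least $r_k$. That bound uses only the earlier bases, so the convention of Section \ref{sec:est} is then unnecessary.

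\subsection{Proof of Theorem \ref{thm:asym}}

We have $p^{-\gamma}\to0$, $\eps\to0$, $K\le9^R$ and $\lambda>c_2$. By \ref{A3}, $\delta_{\min}>18K\eps$ for all large $n$. The three statements now follow from those of Theorem \ref{thm:main}. \qed

\subsection{Centering at the sample means}
\label{app:center}

If the data are centered before $\tDel$ is formed, only Lemma \ref{lem:max} needs to be checked again. \citet{LZZ} describe \ref{A1} as boundedness of $\bX$ and $\bY$, so suppose that $|X_i|\le a$ and $|Y_j|\le a'$, with $aa'\le C$. Drop the coordinate indices, and let bars denote sample means. An entry of the centered tensor is
\[
\overline{XYZ}-\overline X\;\overline{YZ}-\overline Y\;\overline{XZ}-\overline Z\,(\overline{XY}-2\overline X\;\overline Y).
\]
The last term is at most $3C|\overline Z|$ in absolute value. Since $\E|Z|\le\sigma$, we also have
\[
|\overline X\;\overline{YZ}|\le a\,|\overline{YZ}-\E(YZ)|+a'\sigma\,|\overline X|,
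\]
and likewise for the third term. The error of the entry is thus at most eight times the largest value of $|\overline W-\E W|$ over
\[
W\in\{XYZ,\ aYZ,\ a'XZ,\ CZ,\ a'\sigma X,\ a\sigma Y\}.
\]
Each of these variables is bounded in absolute value by $C|Z|$ or by $C\sigma$. Each therefore satisfies $\E\cosh(2uW)\le e^{2C^2\sigma^2u^2}$, and hence \eqref{eq:tail}. Taking $x=\eta/8$ gives Lemma \ref{lem:max} with failure probability at most $12p^{1-\alpha/(512C^2\sigma^2)}$. For the original choice $\alpha>512(C+\sigma)^4$, this is at most $12p^{-15}$, and both theorems hold with that failure probability. If only $\bZ$ is centered, the entry is $\overline{XYZ}-\overline Z\;\overline{XY}$, and the same bound holds under \ref{A1} alone.

\end{document}
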